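\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Assu}{Assumption}[section]
\newtheorem{Ques}{Question}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\co}{\mathrm{co}}

\begin{document}

\title{How Often Must the Oblivious Ellipsoid Algorithm Use the Most Violated Constraint?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Oblivious Ellipsoid Algorithm (OEA) of Lamperski, Freund and Todd either solves a system of $m$ linear inequalities in $n$ variables or proves it infeasible. Its guarantee for infeasible systems, about $2m^2\ln(1/\tau)$ iterations at infeasibility margin $\tau$, assumes that every iteration uses the most violated constraint. We determine how far this assumption can be relaxed. Suppose that every $k$th iteration uses the most violated constraint and the others use arbitrary violated constraints. For $3\le n=o(m)$ there is a sharp threshold at $k=(2+o(1))m/(n-2)$. Below it, OEA stops on every infeasible system. Above it, OEA can run forever on a system with $\tau=m^{-3}$. If in addition $n\to\infty$, $kn/(2m)\to\theta<1$ and $\ln(1/\tau)/\ln m\to\infty$, then for initial bounds of constant size the worst-case number of iterations is $(1+o(1))\,kmn\ln(1/\tau)/(1-\theta)$. We also show that the least-used selection rule retains the original bound when the stopping test is applied to all constraints. However, if the step of OEA is made about five times longer, this rule and the cyclic rule can run forever in three variables, from suitable initial weights.
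\end{abstract}

\section{Introduction, preliminaries, and summary of results}\label{s:intro}

Let $A\in\mathbb{R}^{n\times m}$ have columns $a_1,\dots,a_m$, let $u\in\mathbb{R}^m$, and consider
\[
(P):\quad A^\top x\le u .
\]
The Oblivious Ellipsoid Algorithm (OEA) of Lamperski, Freund and Todd \cite{lft} looks at once for a solution of $(P)$ and for a Farkas certificate of its infeasibility. Like \cite{lft}, we work in exact real arithmetic under the following assumption, which implies $m>n$.

\begin{Assu}\label{assu}
The vectors $a_i$ have unit length and positively span $\mathbb{R}^n$.
\end{Assu}

All systems in this paper are infeasible. Their margin of infeasibility is
\[
\tau(A,u):=\min_x\max_i\,(a_i^\top x-u_i)>0 .
\]

OEA maintains weights $d>0$ and lower bounds $\ell$ on $A^\top x$, together with multipliers that certify these bounds. The multipliers do not affect the iterates, and for an infeasible system every $\ell$ can be certified \cite[Section 1]{lft}. The current ellipsoid is $\{x:q(x)\le0\}$, where
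\begin{equation}\label{e:q}
q(x):=\sum_{i=1}^m d_i(a_i^\top x-\ell_i)(a_i^\top x-u_i)=(x-y)^\top B(x-y)-f,
\qquad B:=\sum_{i=1}^m d_ia_ia_i^\top .
\end{equation}
When $f>0$, the \emph{slab radius} and the \emph{depth} of constraint $i$ are
\[
\gamma_i:=\sqrt{f\,a_i^\top B^{-1}a_i}\qquad\text{and}\qquad \alpha_i:=(a_i^\top y-u_i)/\gamma_i .
\]
A constraint of depth at least $1$ yields a Farkas certificate \cite[Sections 5 and 6]{lft}.

By Theorem 7.1 of \cite{lft}, OEA started with all weights equal to $1$ finds a certificate within
\begin{equation}\label{e:lft}
2m(m+1)\ln\left(\frac{m+1}{2m}\,\frac{\|u-\ell\|}{\tau(A,u)}\right)
\end{equation}
iterations. This result rests on two departures from the standard ellipsoid algorithm. First, each iteration must use the \emph{most} violated constraint, although any violated constraint suffices for a feasible system. Second, the step is shortened by writing $m$ in place of $n$ in the update formulas. These departures suggest two questions.

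\begin{Ques}[\bf Frequency of pricing]\label{q1}
How rarely may OEA use the most violated constraint if its other iterations use arbitrary violated constraints? How many iterations does it then need?
\end{Ques}

\begin{Ques}[\bf Selection by order]\label{q2}
Can a rule that ignores the sizes of the violations achieve \eqref{e:lft}? If so, does it need the short step?
\end{Ques}

\subsection{Schematic of the Algorithm}

Algorithm \ref{alg} describes OEA on an infeasible system, leaving open the selection rule and a step parameter $p\ge2$. For $p=m$, Steps \ref{st:shift} and \ref{st:add} are Procedure 3 of \cite{lft}; see Remark 6.2 there. We omit the rescalings of $d$, which do not change the ellipsoid. By OEA we mean OEA$(m)$.

\begin{algorithm}[H]
\caption{Schematic of OEA$(p)$ on an infeasible system}\label{alg}
\begin{algorithmic}[1]
\State If $f\le0$, return a certificate and stop.
\State Select a constraint $j$ that $y$ violates. If $\alpha_j\ge1$, return a certificate and stop.\label{st:sel}
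\State Decrease $\ell_j$ until $a_j^\top y=u_j$, and recompute $f$ and $\gamma_j$.\label{st:shift}
\State Change $d_j,\ell_j$ so as to add $\frac{2f}{(p-1)\gamma_j^2}(a_j^\top x-u_j)(a_j^\top x-u_j+\gamma_j)$ to $q$.\label{st:add}
\State Go to Step \ref{st:sel}.
\end{algorithmic}
\end{algorithm}

A completed iteration is called a \emph{cut} on constraint $j$. A run has \emph{pricing period} $k$ if iterations $k,2k,3k,\dots$ select a constraint that maximizes $a_i^\top y-u_i$. We call these iterations \emph{priced}. The others are \emph{free} and may select any violated constraint.

\subsection{Summary of Main Results}

Our main result answers Question \ref{q1} with a sharp threshold. For $n\ge2$, every run of OEA with pricing period $k$ stops if
\[
k(n-2)\le 2m-3
\]
(Theorem \ref{t:finite}). Conversely, fix $\varepsilon>0$, let $m$ be large, and let $3\le n\le m/4$. If
\[
(k-1)(n-2)\ge(2+\varepsilon)m ,
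\]
then some run with pricing period $k$ never stops, although it starts from unit weights with $\|u-\ell\|\le3$ and $\tau(A,u)=m^{-3}$ (Theorem \ref{t:lower}).

Below the threshold we determine the iteration count, including its leading constant. Suppose that $n\to\infty$, $n/m\to0$, $kn/(2m)\to\theta<1$ and $\ln(1/\tau)/\ln m\to\infty$. Then the worst case over inputs with unit weights, $\|u-\ell\|\le3$ and $\tau(A,u)=\tau$ is
\begin{equation}\label{e:rate}
(1+o(1))\,\frac{kmn}{1-\theta}\,\ln\frac1\tau
\end{equation}
(Corollary \ref{c:main}). In this regime, \eqref{e:lft} is asymptotically the exact cost of pricing once in every $m/n$ iterations.

A useless cut does harm only if it is shallow, because a shallow cut widens the ellipsoid in the other directions. Cutting back and forth on two opposite inequalities does not have this effect: Step \ref{st:shift} cancels the widening exactly. The main part of the lower bound is a fixed system of fewer than $m$ inequalities in two variables that supplies shallow cuts forever. The upper bound shows that one variable cannot do so, which explains the term $n-2$.

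For Question \ref{q2}, consider the rule that selects the violated constraint used least often so far. With the stopping test applied to all constraints, it matches \eqref{e:lft} to leading order when $p=m$, and it stops whenever $p>(m+1)/2$ (Theorem \ref{t:least}). For $p=(m-2)/5$, this rule and the cyclic rule can run forever in $\mathbb{R}^3$ from suitable initial weights, while cutting on every constraint in every sweep (Theorem \ref{t:cyclic}). Table \ref{tab} collects these results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Selection rule & $p$ & Worst-case iterations\\
\hline\hline
Pricing period $1$ & $m$ & $\sim mn\ln(1/\tau)$\\
Pricing period $k\sim m/n$ & $m$ & $\sim 2m^2\ln(1/\tau)$\\
Pricing period $k\le(2-\varepsilon)m/(n-2)$ & $m$ & every run stops\\
Pricing period $k\ge(2+\varepsilon)m/(n-2)$ & $m$ & infinite\\
\hline
Deepest cut & $m$ & infinite\\
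Least used, testing all constraints & $m$ & at most $(2+o(1))m^2\ln(1/\tau)$\\
Least used or cyclic & $(m-2)/5$ & infinite\\
\hline
\end{tabular}
\caption{OEA$(p)$ on infeasible systems. Rows 1--2 refer to the regime of \eqref{e:rate}, and rows 3--4 to $3\le n=o(m)$. Rows 1--6 assume unit initial weights and $\|u-\ell\|\le3$, and row 6 is for large $m$ and small $\tau$.}\label{tab}
\end{table}

Our lower bounds concern the update in Algorithm \ref{alg}, not all ellipsoid algorithms, and the free choices in Theorem \ref{t:lower} are adversarial. We do not decide whether OEA$(m)$ always stops under the cyclic rule or under uniformly random selection.

\subsection{Literature Review}

The ellipsoid method and its deep-cut variants are surveyed in \cite{bgt}. The representation \eqref{e:q} is due to Burrell and Todd \cite{bt}. The closest earlier work is \cite{lft}, together with Todd's refinement \cite{todd}. Both analyze the infeasible case through a potential function with $m$ factors, and both use the most violated constraint to turn a small potential into a certificate. Neither proves a lower bound.

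Certificates can also be obtained in other ways. Nemirovski, Onn and Rothblum \cite{nor} recover them from the history of the ellipsoid method, with an iteration count that does not involve $m$. Dadush, V\'egh and Zambelli \cite{dvz} allow arbitrary violated constraints. Their algorithm passes to lower-dimensional subspaces, and its bound depends on a different condition number, defined over all linearly independent sets of constraints.

Our upper bounds use the logarithm of a regularized determinant, which is a standard potential function. The least-used and cyclic rules are analogues of the simplex pivot rules of Zadeh \cite{zadeh} and Cunningham \cite{cunn}. The proof of Theorem \ref{t:least} reuses the two estimates behind Lemma 7.1 of \cite{lft}.

\subsection{Organization}

Section \ref{s:cut} describes the effect of one cut. Section \ref{s:upper} gives the guarantees for pricing period $k$, and Section \ref{s:lower} gives the matching example. Section \ref{s:rules} treats other selection rules. Theorems are proved where they are stated, and most supporting results are proved in the appendix.

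\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $[t]_+:=\max\{t,0\}$. A superscript $+$ marks the value of a quantity after a cut. We set $Q:=fB^{-1}$, and $F$ denotes the largest value of $f$ over the iterates so far. Two constants occur throughout:
\[
\varrho:=\frac{p+1}{p-1},\qquad \delta_0:=\frac{p^2}{p^2-1}.
\]
They satisfy $2/p<\ln\varrho\le2/(p-1)$ and $1/p^2\le\ln\delta_0\le1/(p^2-1)$. It follows from \eqref{e:q} that
\begin{equation}\label{e:basic}
\gamma_i^2\le f/d_i,\qquad\text{and}\qquad f\le\|u-\ell\|^2/4\ \text{ if } d=\mathbf 1 .
\end{equation}

\section{The effect of one cut}\label{s:cut}

All of our arguments use the following description of an iteration.

\begin{Prop}\label{p:cut}
A cut of depth $\alpha\in(0,1)$ on constraint $j$ has these properties.
\begin{enumerate}
\item[(a)] $q^+-q$ is a quadratic polynomial in $a_j^\top x-u_j$ with no constant term.
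\item[(b)] $B^+=B+\frac{2}{p-1}\,a_ja_j^\top/(a_j^\top B^{-1}a_j)$. Hence $\det B^+=\varrho\det B$ and $(B^+)^{-1}a_j=\varrho^{-1}B^{-1}a_j$.
\item[(c)] With $\delta:=(1-\alpha^2)\delta_0$, we have $f^+=\delta f$ and $Q^+=\delta\big(Q-\frac{2}{p+1}\,Qa_ja_j^\top Q/\gamma_j^2\big)$.
\item[(d)] $y^+-y$ is a multiple of $B^{-1}a_j$, and $u_j-a_j^\top y^+=\gamma_j^+/p=\sqrt{1-\alpha^2}\,\gamma_j/(p+1)$.
\end{enumerate}
\end{Prop}

\begin{Rem}\label{r:neutral}
A cut increases $f$ exactly when $\alpha<1/p$. Suppose that a cut on $a^\top x\le b$ is followed at once by a cut on $-a^\top x\le-b$. By (d), the second cut has depth exactly $1/p$, so it leaves $f$ unchanged.
\end{Rem}

In our examples the variables split into blocks, and each constraint involves one block. Then $q$ is a sum of quadratics, one for each block, and by (a) a cut changes only one of them. The margin of infeasibility will come from blocks of the following kind.

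\begin{Lem}[An infeasible pair]\label{l:pair}
Let a single variable $z$ form a block, with quadratic $q_z(z)=C(z-\bar z)^2-f_z$. Suppose that all cuts in this block are on the constraints $\pm z\le-\tau$. Each of these cuts multiplies $C$ by $\varrho$, and immediately after it $|\bar z|=\tau+\sqrt{f/C}/p$. If all of them have depth at most $c/p$, then the total change in $q_z(0)$ lies between $0$ and $\tau^2C+3(c+1)\tau\sqrt{FC}$.
\end{Lem}

\section{Computational guarantees with occasional pricing}\label{s:upper}

In this section $p=m$ and $\tau:=\tau(A,u)$. For a positive definite matrix $W$ we use the potential
\[
\Psi:=\ln\det(Q+W)\ \ge\ \ln\det W .
\]

\begin{Lem}[Potential change]\label{l:pot}
For a cut on constraint $j$, let $\nu:=a_j^\top Q(Q+W)^{-1}Qa_j/\gamma_j^2$. Then
\[
\Psi^+-\Psi\le\ln\Big(1-\frac{2\nu}{m+1}\Big)+[\delta-1]_+\tr\big(Q(Q+W)^{-1}\big).
\]
If the iteration is priced, then $\nu\ge\tau^2/(\tau^2+a_j^\top Wa_j)$.
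\end{Lem}

Bounding the trace by $n$ gives an explicit iteration count.

\begin{Th}\label{t:upper}
Let $(P)$ be infeasible and let $kn<2m-3$. A run of OEA with initial weights $d=\mathbf 1$ and pricing period $k$ returns a certificate after at most
\[
k+\frac{knm^2}{2m-3-kn}\,\ln\Big(1+\frac{m\|u-\ell\|^2}{4\tau^2}\Big)
\]
cuts.
\end{Th}

\begin{proof}
We may assume that $f>0$ initially. Let $R:=\|u-\ell\|/2$, let $Q_0$ be the initial value of $Q$, and take $W:=\tau^2Q_0/(mR^2)$. Initially $\Psi-\ln\det W=n\ln(1+mR^2/\tau^2)$. By \eqref{e:basic}, $a_j^\top Wa_j\le\tau^2/m$, so $\nu\ge m/(m+1)$ in a priced cut. Since $-\ln(1-t)\ge2t/(2-t)$ on $[0,1)$, such a cut has
\[
-\ln\Big(1-\frac{2\nu}{m+1}\Big)\ge\frac{2m}{m^2+m+1}\ge\frac{2m-3}{m^2-1}.
\]
In every cut the first term in Lemma \ref{l:pot} is nonpositive and the second is at most $n/(m^2-1)$. Each group of $k$ consecutive cuts therefore lowers $\Psi$ by at least $(2m-3-kn)/(m^2-1)$, and the bound follows.
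\end{proof}

The trace in Lemma \ref{l:pot} counts, roughly, the long axes of the ellipsoid. To find the exact threshold we must replace $n$ by $n-2$. Take $W=\zeta I$ with $\zeta>0$. Let $\mu_1(t)\le\mu_2(t)\le\cdots$ be the eigenvalues of $Q$ at the start of iteration $t$, and put $s_i(t):=\mu_i(t)/(\mu_i(t)+\zeta)$. The trace equals $\sum_is_i(t)$. Write $\nu_t$ and $\delta_t$ for the values of $\nu$ and $\delta$ in iteration $t\ge1$.

\begin{Lem}[The two shortest axes]\label{l:two}
Let $n\ge2$. In an infinite run of OEA, as $t\to\infty$ we have $s_1(t)\to0$ and
\[
(m^2-1)[\delta_t-1]_+\,s_2(t)\le\delta_0\max\{\nu_{t-1},\nu_t\}+o(1).
\]
\end{Lem}

\begin{Th}\label{t:finite}
Let $(P)$ be infeasible, let $n\ge2$, and let $k(n-2)\le2m-3$. Then every run of OEA with pricing period $k$ stops and returns a certificate.
\end{Th}

\begin{proof}
Suppose that a run is infinite. Put $G_t:=-\ln(1-2\nu_t/(m+1))$ and $\omega_t:=\min\{1,\delta_0\nu_t\}$. Since $\ln\varrho>2/m$, Lemma \ref{l:pot} lets us choose $\zeta$ so small that $G_t\ge2/m$ in all priced iterations.

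The left side of the inequality in Lemma \ref{l:two} is at most $1$, so it is at most $\omega_{t-1}+\omega_t+o(1)$. Summing Lemma \ref{l:pot} over $T$ iterations, we find that $\Psi$ increases by at most
\[
\sum_{t=1}^T\Big(\frac{n-2+2\omega_t}{m^2-1}-G_t\Big)+o(T).
\]
As $m\ge3$, we have $\delta_0\le m-1$, and so $2\omega_t/(m^2-1)\le2\nu_t/(m+1)\le G_t$. We use this in the free iterations, and $\omega_t\le1$ in the priced ones. Then $k$ consecutive terms of the sum total at most
\[
\frac{k(n-2)+2}{m^2-1}-\frac2m\le\frac{2m-1}{m^2-1}-\frac2m<0 .
\]
Thus $\Psi\to-\infty$, which contradicts $\Psi\ge n\ln\zeta$.
\end{proof}

\section{A matching lower bound}\label{s:lower}

In this section $p=m$. Fix $\varepsilon\in(0,1)$, and suppose that
\[
3\le n\le m/4,\qquad 0<\tau\le m^{-3},\qquad (k-1)(n-2)\ge3 .
\]
We assume that $m$ is large in terms of $\varepsilon$. Implied constants depend only on $\varepsilon$. A term $o(1)$ tends to zero as $m\to\infty$, uniformly in $n$, $k$, $\tau$ and the iteration. Put
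\[
\eta:=\varepsilon/4,\qquad N:=\lceil3000/\varepsilon^2\rceil,\qquad K:=e^{\varepsilon m/100},\qquad J:=\lceil m^2+m\ln(1/\tau)\rceil .
\]

\subsection{The system}

The variables are $x_1,x_2$, which form the \emph{plane}, and $z_1,\dots,z_{n-2}$, which form the \emph{core}. The constraints are the following, each scaled to have a unit normal.
\begin{itemize}
\item \emph{Core:} $\pm z_i\le-\tau$ for each $i$, and the redundant constraint $z_1\le1$.
\item \emph{Wedges:} $\pm x_2\le\sigma x_1$ and $\pm x_1\le\sigma x_2$, for $\sigma=e^{i\eta}$ and integers $|i|\le m/20$.
\item \emph{Turns:} $x_1\sin\phi_l\pm Kx_2\cos\phi_l\le0$ and $x_2\sin\phi_l\pm Kx_1\cos\phi_l\le0$, for $l=1,\dots,N$, where $\phi_l:=l\pi/(2N)$.
\item \emph{Launch:} $-x_1\le-\xi$, with $\xi>0$ defined below.
\item \emph{Axes:} $\pm x_1\le0$ and $\pm x_2\le0$.
\end{itemize}
These are at most $0.9m+4N+9\le m$ constraints. We add copies of $x_2\le0$ until there are exactly $m$. Assumption \ref{assu} holds.

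We start with $d=\mathbf 1$. We take $\ell_j=-1$ for the constraint $z_1\le1$. We take $\ell_j=u_j-1/m$ for one copy of each of $x_1\le0$, $x_2\le0$ and $z_i\le-\tau$. All other constraints have $\ell_j=u_j$. Then $\|u-\ell\|\le3$.

Write $q=q_\pl(x_1,x_2)+\sum_iq_i(z_i)$, where the constant $-1$ in the term $z_1^2-1$ is assigned to $q_\pl$. Thus
\[
q_\pl(x)=(x-y_\pl)^\top B_\pl(x-y_\pl)-g,\qquad q_i(z_i)=C_i(z_i-\bar z_i)^2-f_i,\qquad f=g+\sum_if_i .
\]
Let $y_\pl=(y_1,y_2)$, and let $b_1,b_2$ be the diagonal entries of $B_\pl$. By symmetry, $B_\pl$ is initially diagonal. Its initial entries $b_1^0,b_2^0$ are $\Theta(m)$ and do not depend on $\xi$. Define $\xi:=(2b_1^0\varrho^J)^{-1/2}$, so that $\xi\le e^{-J/m}\le\tau$. The origin violates no constraint by more than $\tau$, and every point violates one of $\pm z_1\le-\tau$ by at least $\tau$. Hence $\tau(A,u)=\tau$.

\subsection{The run}

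In the \emph{prescribed run}, each priced iteration selects a most violated \emph{core} constraint, with ties broken arbitrarily. We shall verify that this is a most violated constraint of the whole system. The free iterations follow Procedure \ref{proc}.

\floatname{algorithm}{Procedure}
\begin{algorithm}[H]
\caption{Choices in the free iterations}\label{proc}
\begin{algorithmic}[1]
\State \emph{Start-up.} Cut alternately on the violated one of $\pm x_1\le0$ and the violated one of $\pm x_2\le0$, $J$ times each.
\State \emph{Launch.} Cut on $-x_1\le-\xi$.
\State \emph{Refresh.} For each $i$, cut on the more violated one of $\pm z_i\le-\tau$.\label{st:ref}
\State \emph{Pump.} While $\kappa:=\sqrt{b_2/b_1}<K$, choose a slope $\sigma$ with $e^{-2\eta}\le2m\sigma\kappa\le e^{-\eta}$ and cut on $\sgn(y_2)\,x_2\le\sigma x_1$.
\State \emph{Turn.} For $l=1,\dots,N$, cut on $x_1\sin\phi_l-Kx_2\cos\phi_l\le0$.\label{st:turn}
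\State Exchange the roles of $x_1$ and $x_2$, and go to Step \ref{st:ref}.
\end{algorithmic}
\end{algorithm}

Steps \ref{st:ref}--\ref{st:turn} form a \emph{round}. The start-up makes the ellipsoid so small in the plane that pricing never selects a plane constraint. During a pump, the center bounces across a narrow wedge around the $x_1$-axis and lands just outside it each time. These cuts are shallow, so they increase $f$. They also flatten the ellipsoid, and narrower wedges must be used as the pump proceeds. Before the wedges run out, the turn carries the center to the $x_2$-axis at a small loss in $f$. The next pump reverses the flattening, after which the first family of wedges can be used again.

Let $t_\pl$ and $t_\co$ be the numbers of plane cuts and core cuts so far. Call an iterate \emph{wide} if $m^4\tau^2C_i\le f$ for all $i$. The initial iterate is wide.

\begin{Lem}[The plane]\label{l:plane}
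As long as all iterates have been wide, the next prescribed constraint exists and has depth in $(0,3/4]$. The following hold at all iterates up to and including the first that is not wide.
\begin{enumerate}
\item[(a)] $\ln f\ge(1-\varepsilon/2)(t_\pl-2J)/m^2-O(1)$.
\item[(b)] $f=\Theta(1)$ through the launch, and $f$ varies by a bounded factor within each round. Each completed round has $\Omega(m^2)$ iterations.
\item[(c)] $\|y_\pl\|^2$ is $O(fm^{-3}\varrho^{-t_\pl/2})$ before the launch and $O(fK\varrho^{-t_\pl/2})$ after it.
\end{enumerate}
\end{Lem}

The refreshes make the priced cuts spread evenly over the core.

\begin{Lem}[The core]\label{l:core}
At the same iterates, $C_i=\Theta(\varrho^{t_\co/(n-2)})$ and $\bar z_i^2=\Theta(f/(m^2C_i))$ for all $i$.
\end{Lem}

With these two lemmas we can prove the main lower bound.

\begin{Th}\label{t:lower}
For each $\varepsilon\in(0,1)$ there is an $m_0$ with the following property. Let $m\ge m_0$, $3\le n\le m/4$ and $0<\tau\le m^{-3}$. Suppose that $k=1$ or $(k-1)(n-2)\ge3$, and put
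\[
\Delta:=1-(1-\varepsilon)\frac{(k-1)(n-2)}{2m}.
\]
Then there are an infeasible system with $\tau(A,u)=\tau$, certified lower bounds $\ell\le u$ with $\|u-\ell\|\le3$, and a run of OEA from $d=\mathbf 1$ with pricing period $k$, such that:
\begin{enumerate}
\item[(a)] if $\Delta\le0$, the run never stops;
\item[(b)] if $\Delta>0$, the run makes at least $\displaystyle\frac{k(m-1)(n-2)}{\Delta}\,\ln\frac{1}{m^3\tau}$ cuts.
\end{enumerate}
\end{Th}

\begin{proof}
First let $(k-1)(n-2)\ge3$. Consider the prescribed run after $t$ cuts, and suppose that all earlier iterates are wide. The start-up takes at least $2m^2$ iterations, so by Lemma \ref{l:plane}(b) only $O(t/m^2)$ rounds have begun. Therefore
\begin{equation}\label{e:counts}
\frac{t_\co}{n-2}\le\frac{t}{k(n-2)}+O\Big(\frac{t}{m^2}\Big),\qquad
t_\pl\ge\frac{k-1}{k}\,t-O\Big(\frac tm\Big).
\end{equation}

\emph{The run has pricing period $k$.} Since $1/(n-2)\le(k-1)/3$ and $k\ge2$, \eqref{e:counts} gives
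\[
\frac{t_\pl}{2}-\frac{t_\co}{n-2}\ge\frac{k-1}{6k}\,t-O\Big(\frac tm\Big)\ge\frac{t}{13}.
\]
Now apply Lemmas \ref{l:plane}(c) and \ref{l:core}. Before the launch, $\|y_\pl\|^2/\bar z_i^2=O(1/m)$. After the launch, $t\ge2m^2$, and this ratio is $O(m^2Ke^{-4m/13})$. In both cases it is less than $1$. A plane constraint is violated by at most $\|y_\pl\|+\xi<|\bar z_i|+\tau$, and $|\bar z_i|+\tau$ is the violation of one of $\pm z_i\le-\tau$. So every most violated constraint is a core constraint.

\emph{The iterates stay wide.} Combine Lemmas \ref{l:plane}(a) and \ref{l:core} with \eqref{e:counts} and $\ln\varrho=2/m+O(m^{-3})$. For every $i$,
\begin{align*}
\ln\frac{f}{C_i}
&\ge\Big(1-\frac\varepsilon2\Big)\frac{(k-1)t}{km^2}-\frac{2t}{km(n-2)}-O\Big(\frac{t}{m^3}\Big)-\frac{2J}{m^2}-O(1)\\
&\ge-\frac{2t\Delta}{km(n-2)}-\frac2m\ln\frac1\tau-O(1).
\end{align*}
The iterate is wide if this is at least $4\ln m-2\ln(1/\tau)$. For large $m$ that is the case whenever
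\[
t\Delta\le k(m-1)(n-2)\ln\frac{1}{m^3\tau}.
\]
Lemma \ref{l:plane} then supplies another cut. Induction on $t$ proves (a) and (b).

Now let $k=1$, so that $\Delta=1$. Replace the launch constraint by another copy of $x_2\le0$, and set $\ell_j=u_j$ for all plane constraints. Then $y_\pl=0$ and $g=1$ throughout, and every cut is a core cut. The first part of the proof of Lemma \ref{l:plane} gives $f=1+O(1/m)$, and the proof of Lemma \ref{l:core} applies without refreshes. Hence $\ln(f/C_i)\ge-2t/((m-1)(n-2))-O(1)$, and (b) follows as before.
\end{proof}

Comparing Theorem \ref{t:lower}, for arbitrarily small $\varepsilon$, with Theorems \ref{t:finite} and \ref{t:upper} answers Question \ref{q1}.

\begin{Cor}\label{c:main}
Let $m\to\infty$ with $3\le n=o(m)$. Consider runs of OEA with pricing period $k$ on infeasible systems, started from $d=\mathbf 1$ with $\|u-\ell\|\le3$.
\begin{enumerate}
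\item[(a)] Fix $\varepsilon>0$ and let $m$ be large. If $k\le(2-\varepsilon)m/(n-2)$, every run stops. If $k\ge(2+\varepsilon)m/(n-2)$, some run on a system with $\tau(A,u)=m^{-3}$ never stops.
\item[(b)] Suppose also that $n\to\infty$, $kn/(2m)\to\theta<1$ and $\ln(1/\tau)/\ln m\to\infty$. Then the largest number of iterations over systems with $\tau(A,u)=\tau$ is given by \eqref{e:rate}.
\end{enumerate}
\end{Cor}

\section{Other selection rules}\label{s:rules}

\subsection{The deepest cut}

By Proposition \ref{p:cut}(c), the constraint of greatest depth gives the greatest decrease in volume. It is nevertheless no substitute for the most violated constraint.

\begin{Prop}\label{p:deep}
For $n=2$ and each $m\ge5$ there is an infeasible system with $\tau(A,u)=1/(2m)$ on which OEA with the deepest-cut rule never stops, starting from $d=\mathbf 1$ with $\|u-\ell\|\le3$.
\end{Prop}

\begin{proof}
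Let $\tau=1/(2m)$. Take the constraints $\pm z\le-\tau$, $z\le1$, $-x\le0$, and $m-4$ copies of $x\le0$. Set $\ell_j=u_j$, except that $\ell_j=-1$ for $z\le1$ and $\ell_j=-w$ for $-x\le0$. The center is $(\bar x,0)$ with $\bar x=w/(2(m-3))$, and $f=1-2\tau^2+(m-3)\bar x^2$. Choose $w\in(0,1)$ so that $(m-3)\bar x^2=f/m^2$. Then $x\le0$ has depth $1/m$, while $\pm z\le-\tau$ have depth $\tau\sqrt{3/f}<1/m$. The cut on $x\le0$ leaves $f$ and the $z$-block unchanged, and gives $-x\le0$ depth $1/m$. So the run alternates between $x\le0$ and $-x\le0$ forever.
\end{proof}

\subsection{The least-used and cyclic rules}

The \emph{least-used rule} selects, among the violated constraints, one that has been cut on least often, breaking ties by smallest index. The \emph{cyclic rule} selects the first violated constraint after the previous selection, in the order $1,\dots,m,1,\dots$. In this subsection the algorithm stops as soon as \emph{any} constraint has depth at least $1$. The lower bounds remain certified for $p\ne m$, because the proof of Lemma 6.2(a) in \cite{lft} is unchanged when $p$ replaces $m$.

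\begin{Th}\label{t:least}
Let $(P)$ be infeasible, and let $p\ge2$ satisfy $p>(m+1)/2$. Started from $d=\mathbf 1$, OEA$(p)$ with the least-used rule and the stopping test above makes at most
\[
m+\frac{2mp^2}{2p-m-1}\Big[\ln\frac{\|u-\ell\|}{2\tau(A,u)}\Big]_+
\]
cuts.
\end{Th}

\begin{proof}
By Proposition \ref{p:cut} and \eqref{e:basic}, a cut on constraint $j$ multiplies $d_j$ by at least $\varrho$ and multiplies $f$ by at most $\delta_0$. Suppose that there are more than $mL$ cuts, for an integer $L\ge0$. Consider the first cut that uses some constraint for the $(L+1)$st time. At most $mL$ cuts precede it, and every violated constraint has already been used $L$ times. The most violated constraint $i$ has depth less than $1$, so
\[
\tau(A,u)^2<\gamma_i^2\le f/d_i\le\tfrac14\|u-\ell\|^2\,(\delta_0^m/\varrho)^L .
\]
Finally, $\ln\varrho\ge2/p\ge(2p-1)\ln\delta_0$, and hence $\ln(\varrho/\delta_0^m)\ge(2p-m-1)/p^2$. Solving for $L$ gives the bound.
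\end{proof}

For $p=m$ this agrees with \eqref{e:lft} to leading order. We now show that the condition on $p$ is necessary up to a constant factor.

Let $p\ge3$ be an integer, and put $N:=5p$ and $\beta:=2\pi/N$. The variables are $x\in\mathbb{R}^2$ and $z\in\mathbb{R}$. With $a_j:=(\cos j\beta,\sin j\beta)^\top$, the constraints are, in order,
\begin{equation}\label{e:cyc}
a_j^\top x\le0\quad(j=1,\dots,N),\qquad z\le-\tau,\qquad -z\le-\tau .
\end{equation}
The initial weights are $d_j=\varrho^{j/2}$ for $j\le N$, and $1/2$ for the last two constraints. Indices of the $a_j$ are taken modulo $N$. As before, $B_\pl$ and $y_\pl$ refer to the $x$-block.

\begin{Lem}[Rotation]\label{l:angle}
Suppose that the first $N$ constraints of \eqref{e:cyc} are cut on in cyclic order. After the cut on $a_j$, and initially with $j=N$, the counterclockwise angle $\vartheta$ from $B_\pl^{-1/2}a_j$ to $B_\pl^{-1/2}a_{j+1}$ lies in $[1.25/p,\,1.37/p]$.
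\end{Lem}

\begin{Th}\label{t:cyclic}
Let $p\ge3$ be an integer, and let $\tau>0$ be sufficiently small in terms of $p$. System \eqref{e:cyc} has $n=3$, $m=5p+2$ and $\tau(A,u)=\tau$. From the weights above and suitable certified lower bounds $\ell\le u$, OEA$(p)$ with the cyclic rule or the least-used rule cuts on $1,\dots,m,1,\dots,m,\dots$ forever. No constraint ever has depth $1$ or more.
\end{Th}

\begin{proof}
Put $g:=y_\pl^\top B_\pl y_\pl$, and use the notation of Lemma \ref{l:pair} for the $z$-block. The quadratic of the $x$-block vanishes at $0$, so $f=g+f_z$. Say that the center is \emph{in position $j$} if the counterclockwise angle from $B_\pl^{-1/2}a_j$ to $B_\pl^{1/2}y_\pl$ is $\pi/2+\psi$, with $1/p\le\psi\le1.1/p$.

We have $2B_\pl y_\pl=\sum_{j\le N}d_j\ell_ja_j$, and the vectors $-a_j$ positively span the plane. So we can choose $\ell_1,\dots,\ell_N\le0$ such that $g=1$ and the center is in position $N$. Take $\ell_{N+1}=-\tau$ and $\ell_{N+2}=-\tau-4/p$. Then $C=1$, $\bar z=1/p$ and $q_z(0)=O(\tau)$. We show by induction that the cuts occur in the stated order and that
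\begin{equation}\label{e:inv}
0<f_z\le0.12f,\qquad C\le g .
\end{equation}
Both rules select the next constraint in this order whenever it is violated.

\emph{Cuts in the plane.} Let the center be in position $j$. By Lemma \ref{l:angle}, the constraint with normal $a_{j+1}$ has depth
\[
\alpha=\sqrt{g/f}\,\sin(\vartheta-\psi)\in(0,\,0.37/p].
\]
Thus $\ln\delta\ge p^{-2}-\alpha^2\ge0.86/p^2$. The cut leaves $f_z$ and $C$ unchanged, so \eqref{e:inv} persists, and $g^+=g+(\delta-1)f\ge\delta g$.

By Proposition \ref{p:cut}(b) and (d), the center moves parallel to the line spanned by $B_\pl^{-1}a_{j+1}$, and this line does not change. So the center stays on the same side of it. Moreover, $\sin\psi^+=\sqrt{f^+/g^+}/p$ lies in $[1/p,\,1.07/p]$. Since $p\ge3$, the new center is in position $j+1$.

\emph{Cuts on $z$.} The $N$ plane cuts of a sweep raise $\ln g$ by at least $4.3/p$. They are followed by two cuts on $z$, which raise $\ln C$ by $2\ln\varrho\le4.16/p$. So $C\le g$ persists. Each of these two constraints is violated when its turn comes, because $\bar z>0$ initially and each cut reverses the sign of $\bar z$.

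Plane cuts only increase $f$, and $C\le f$. By Lemma \ref{l:pair}, both constraints on $z$ therefore have depth at most $1/p+2\tau$. In particular, a cut on $z$ has $f^+\ge(1-O(\tau))f$. Since $g$ never decreases, \eqref{e:inv} shows that $F=O(f)$ and $C=O(f)$ after the cut as well. Lemma \ref{l:pair} now gives
\[
f_z=C\bar z^2-q_z(0)=(p^{-2}+O(\tau))f
\]
after the cut, with an implied constant independent of the iteration. For small $\tau$ this restores \eqref{e:inv}. Cuts on $z$ do not affect the position of the center.

Finally, every plane constraint has depth at most $\sqrt{g/f}<1$, so the algorithm never stops.
\end{proof}

\begin{Rem}
The plane constraints in \eqref{e:cyc} all vanish on one line. However, the inequalities that determine the run are strict, so any finite part of it survives small perturbations of $(A,u)$. Hence, for these two rules and $p=(m-2)/5$, the number of iterations is unbounded even over systems in general position arbitrarily close to \eqref{e:cyc}.
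\end{Rem}

\appendix

\section{Proofs of supporting results}

\subsection{Proofs for Section \ref{s:cut}}

\begin{proof}[Proof of Proposition \ref{p:cut}]
Choose affine coordinates $(v,w)\in\mathbb{R}\times\mathbb{R}^{n-1}$ in which $a_j^\top x-u_j=\gamma_jv$ and $q/f=(v-\alpha)^2+\|w\|^2-1$. Decreasing $\ell_j$ adds a multiple of $v$. The multiple that moves the center to $v=0$ is $2\alpha v$, and the result is $v^2+\|w\|^2-r^2$ with $r:=\sqrt{1-\alpha^2}$. Step \ref{st:add} then adds $\frac{2}{p-1}v(v+r)$. Completing the square gives
\[
q^+/f=\varrho\Big(v+\frac{r}{p+1}\Big)^2+\|w\|^2-\delta_0r^2 .
\]
All four statements can be read off from this formula.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:pair}]
The statements about $C$ and $\bar z$ follow from Proposition \ref{p:cut}(b) and (d). Write the selected constraint as $v\le0$, where $v=\pm z+\tau$. The cut adds $(C^+-C)v^2+\lambda v$ to $q_z$ for some $\lambda$. The center moves from $v=\alpha\sqrt{f/C}$ to $v=-\sqrt{f^+/C^+}/p$. Comparing derivatives at $v=0$ gives
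\[
0\le\lambda=2\alpha\sqrt{fC}+2\sqrt{f^+C^+}/p\le2(c+1)\sqrt{FC^+}/p .
\]
At $z=0$ we have $v=\tau$. The successive values of $\sqrt{C^+}$ form a geometric progression with ratio $\sqrt\varrho\ge1+1/p$. Their sum is therefore at most $p+1\le3p/2$ times the last one, which gives the claim.
\end{proof}

\subsection{Proofs for Section \ref{s:upper}}

\begin{proof}[Proof of Lemma \ref{l:pot}]
Put $Q':=Q^+/\delta$, so that $0\prec Q'\preceq Q$. By Proposition \ref{p:cut}(c) and the matrix determinant lemma, $\ln\det(Q'+W)=\Psi+\ln(1-2\nu/(m+1))$. Concavity of $\ln\det$ gives
\[
\Psi^+\le\ln\det(Q'+W)+(\delta-1)\tr\big(Q'(Q'+W)^{-1}\big).
\]
This trace is nonnegative and equals $n-\tr(W(Q'+W)^{-1})$, so it does not decrease when $Q$ replaces $Q'$. This proves the first claim.

The Cauchy--Schwarz inequality gives
\[
\gamma_j^4\le\big(a_j^\top Q(Q+W)^{-1}Qa_j\big)\big(a_j^\top(Q+W)a_j\big),
\]
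that is, $\nu\ge\gamma_j^2/(\gamma_j^2+a_j^\top Wa_j)$. In a priced cut, $\gamma_j>a_j^\top y-u_j\ge\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:two}]
Each cut multiplies $\det Q$ by at most $\delta_0^n/\varrho<1$. Hence $\mu_1(t)\to0$ and $s_1(t)\to0$.

Suppose that the second claim fails. Then for some $c>0$ and infinitely many $t$,
\begin{equation}\label{e:fail}
s_2(t)\ge(m^2-1)[\delta_t-1]_+\,s_2(t)\ge\delta_0\big(\max\{\nu_{t-1},\nu_t\}+c\big).
\end{equation}
We consider only these $t$. Since $Q^+\preceq\delta_0Q$, we have $s_2(t-1)\ge s_2(t)/\delta_0$. So $\nu\le s_2-c$ in each of the iterations $t-1$ and $t$.

In either iteration, write the selected normal as $(v_1,\dots,v_n)$ in an orthonormal eigenbasis of $Q$. Then $\nu$ is the average of the $s_i$ with weights $\mu_iv_i^2/\gamma_j^2$. Hence $\nu\ge s_2-\mu_1/\gamma_j^2$, and so $\gamma_j^2\le\mu_1/c\to0$.

It follows that, in the ellipsoid at the start of iteration $t$, the slab radii of both selected constraints tend to zero. On the other hand, $\mu_2(t)\ge c\zeta$ by \eqref{e:fail}. So the angle between each of the two normals and the line of the shortest axis tends to zero. The distances from the center to the two hyperplanes also tend to zero, being at most the slab radii.

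There are only finitely many constraints, so for large $t$ the two hyperplanes coincide. The center satisfies the earlier constraint and violates the later one, so the constraints are opposite. By Remark \ref{r:neutral}, $\delta_t=1$, which contradicts \eqref{e:fail}.
\end{proof}

\subsection{Proofs for Section \ref{s:lower}}

\begin{proof}[Proof of Lemma \ref{l:plane}]
Let $\chi:=(B_\pl)_{12}/\sqrt{b_1b_2}$. We argue by induction on the iteration, and prove along with the lemma that
\begin{equation}\label{e:hyp}
f\ge F/4\qquad\text{and}\qquad|\chi|\le m^{-1/2}.
\end{equation}
A cut of depth at most $3/4$ has $f^+\ge7f/16$. So if such a cut is made at a wide iterate satisfying \eqref{e:hyp}, the new iterate satisfies
\begin{equation}\label{e:weak}
f\ge F/10\qquad\text{and}\qquad m^4\tau^2C_i\le3f\quad\text{for all }i .
\end{equation}
We may therefore use \eqref{e:weak} at the new iterate when verifying \eqref{e:hyp} there.

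\medskip\noindent\emph{The core contributes little to $f$.}
Initially $C_i\in\{2,3\}$, $\bar z_i=-1/(2mC_i)$ and $q_i(0)=2\tau^2+\tau/m$. In the plane, initially
\[
y_1=-\frac{1/m-2\xi}{2b_1^0}\ne0,\qquad y_2=-\frac{1}{2mb_2^0},\qquad q_\pl(0)=\xi^2-1 .
\]
So initially $f=1+O(1/m)$.

The constraint $z_1\le1$ is never selected, since $z_1\le-\tau$ is violated by more. By Lemma \ref{l:pair} and \eqref{e:weak}, $|\bar z_i|+\tau=O(\sqrt{f/C_i}/m)$ at all times. Hence every prescribed core cut has positive depth $O(1/m)$. A second application of Lemma \ref{l:pair} gives $q_i(0)=O(f/m^2)$. Therefore $f_i=C_i\bar z_i^2-q_i(0)=O(f/m^2)$, and
\begin{equation}\label{e:fg}
f=(1+O(1/m))\,g .
\end{equation}
Core cuts do not change $q_\pl$. A plane cut replaces $g$ by $g+(\delta-1)f$, and it leaves $q_\pl(0)$ unchanged unless it is the launch.

\medskip\noindent\emph{Start-up and launch.}
In these steps $B_\pl$ stays diagonal. A cut on $\pm x_i\le0$ multiplies $b_i$ by $\varrho$ and leaves $b_iy_i^2=f/m^2$. So the start-up cuts have positive depth $O(1/m)$, and
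\[
g=y_\pl^\top B_\pl y_\pl-q_\pl(0)=1+O(f/m^2).
\]
By \eqref{e:fg}, $f=1+O(1/m)$. Also $b_i=\Theta(m\varrho^{t_\pl/2})$, which proves (c) before the launch.

At the end of the start-up, $b_1\xi^2=1/2$. So the launch has depth $2^{-1/2}+O(1/m)<3/4$. After it, $f$, $g$ and $y_\pl^\top B_\pl y_\pl$ all equal $1/2+O(1/m)$. Hence $q_\pl(0)=O(1/m)$, and this value never changes again. Since $f=\Omega(1)$, from now on
\begin{equation}\label{e:sphere}
y_\pl^\top B_\pl y_\pl=(1+O(1/m))\,f .
\end{equation}

\medskip\noindent\emph{Scaled coordinates.}
After the launch we use the coordinates $x_i\sqrt{b_i/f}$. Let $Y$ be the center in these coordinates. By \eqref{e:hyp} and \eqref{e:sphere}, $\|Y\|=1+o(1)$. By \eqref{e:fg}, any sequence of consecutive core cuts multiplies $Y$ by a scalar $1+O(1/m)$. The estimates below absorb this factor.

Consider a constraint through the origin, with unit normal $v$ in the scaled coordinates. In these coordinates $B_\pl/f$ becomes $I+O(\chi)$. So the depth of the constraint is $\alpha=(1+o(1))v^\top Y$. By Proposition \ref{p:cut}(d), a cut on it moves the center in a direction $-v+o(1)$ to a point $Y'$ with
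\begin{equation}\label{e:land}
v^\top Y'=-(1+o(1))\sqrt{1-\alpha^2}/m .
\end{equation}
By Proposition \ref{p:cut}(b), there is a number $\lambda=(2+o(1))/m$ such that
\begin{equation}\label{e:shape}
b_i^+=(1+\lambda v_i^2)\,b_i,\qquad |\chi^+|\le\frac{|\chi|+\lambda|v_1v_2|}{\sqrt{1+\lambda}} .
\end{equation}
In the new scaled coordinates, therefore, $Y_i^+=(1+O(1/m))\,Y_i'/\sqrt{1-\alpha^2}$.

Call the center \emph{ready} if $Y_1=1+o(1)$ and $1/2\le m|Y_2|\le2$. It is ready after the launch, when $m|Y_2|=\sqrt2+o(1)$. At that time $\chi=0$ and $\kappa=\Theta(1)$.

\medskip\noindent\emph{The pump.}
Suppose that the center is ready and $1/(2K)\le\kappa<K$. The required slope has $|\ln\sigma|\le\varepsilon m/100+O(\ln m)$. The available values of $\ln\sigma$ are the multiples of $\eta$ in $[-\varepsilon m/80,\varepsilon m/80]$, so a suitable slope exists. Put $w:=m\sigma\kappa$, so that
\[
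\tfrac12-\eta\le w\le\tfrac12e^{-\eta}.
\]
By symmetry, assume $Y_2>0$. The scaled normal of the prescribed wedge constraint is proportional to $(-w/m,1)$. Its depth satisfies
\[
m\alpha=mY_2-w+o(1),
\]
which is positive and bounded. The center moves by $O(1/m)$, and \eqref{e:land} gives
\[
mY_2^+=-(1-w)+o(1).
\]
The coordinate $Y_1$ stays positive, so $Y_1^+=1+o(1)$ by \eqref{e:sphere}. Thus the center is ready again. The errors do not accumulate, because $Y_1^+$ is determined by \eqref{e:sphere} and $Y_2^+$ by \eqref{e:land}.

From the second cut of the pump on, $m|Y_2|\le\frac12+\eta+o(1)$, and so $m\alpha\le2\eta+o(1)$. Each of these cuts raises $\ln g$ by an amount between $(1-4\eta^2-o(1))/m^2$ and $(1+o(1))/m^2$. The first cut changes $\ln g$ by $O(1/m^2)$.

Since $|v_1|\le1/(2m)$, \eqref{e:shape} shows that each cut raises $\ln\kappa$ by $(1+o(1))/m$ and satisfies
\[
|\chi^+|\le\Big(1-\frac1{2m}\Big)|\chi|+\frac2{m^2}.
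\]
A pump that starts with $1/(2K)\le\kappa=O(1)$ therefore makes $T$ cuts, where
\begin{equation}\label{e:T}
(1-o(1))\,\varepsilon m^2/100\le T\le(2+o(1))\,\varepsilon m^2/100 .
\end{equation}
During the pump, $|\chi|$ stays below the larger of its starting value and $4/m$. At the end, $|\chi|\le5/m$ and $\kappa=(1+o(1))K$.

\medskip\noindent\emph{The turn.}
The turn has $N=O(1)$ cuts. By \eqref{e:shape}, throughout it $\kappa=(1+o(1))K$ and $|\chi|\le(5+3N)/m$. So its $l$th constraint has scaled normal $(\sin\phi_l,-\cos\phi_l)+o(1)$. Put $\phi_0:=0$. If $Y=(\cos\phi_{l-1},\sin\phi_{l-1})+o(1)$, then the $l$th cut has depth $\sin(\pi/(2N))+o(1)$ and leads to $Y=(\cos\phi_l,\sin\phi_l)+o(1)$. In total, $\ln g$ falls by
\[
-2N\ln\cos\frac{\pi}{2N}+o(1)\le\frac3N\le\frac{\varepsilon^2}{1000}.
\]
The last cut is on $x_1\le0$, so by \eqref{e:land} it leaves $m|Y_1|=1+o(1)$ and $Y_2=1+o(1)$. After the roles of $x_1$ and $x_2$ are exchanged, the center is ready and $\kappa=(1+o(1))/K$. These are the conditions required by the next pump.

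\medskip\noindent\emph{Conclusion.}
Every prescribed cut has depth in $(0,3/4]$, and $|\chi|=O(1/m)$ throughout. By \eqref{e:T}, the loss in a turn is at most $(\varepsilon/10+o(1))T/m^2$. Since $4\eta^2\le\varepsilon/4$, a completed round raises $\ln g$ by at least $(1-\varepsilon/2)/m^2$ per plane cut. Within a round, $\ln g$ varies by $O(1)$, and there are $O(m^2)$ plane cuts. Together with \eqref{e:fg} and \eqref{e:T}, this proves (a) and (b).

The launch multiplies $g$ by $1/2+o(1)$. After it, $\ln g$ never falls more than $3/N+o(1)$ below its largest value since the launch. So $f\ge F/4$, which completes the proof of \eqref{e:hyp}.

Finally, $b_1b_2\ge\det B_\pl=b_1^0b_2^0\varrho^{t_\pl}$ and $1/(2K)\le\kappa\le2K$. Hence $\min\{b_1,b_2\}\ge\varrho^{t_\pl/2}/(2K)$. Since $\|Y\|=O(1)$, this proves (c) after the launch.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:core}]
Suppose that pair $i$ has been cut on, and let $f'$ be the value of $f$ just after its latest cut. Then $|\bar z_i|=\tau+\sqrt{f'/C_i}/m$. Every round refreshes every pair, so $f'=\Theta(f)$ by Lemma \ref{l:plane}(b). By \eqref{e:weak}, $\bar z_i^2=\Theta(f/(m^2C_i))$. If pair $i$ has not been cut on, then $f=\Theta(1)$, and the same estimate follows from the initial values.

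A priced iteration selects a pair $i$ with the largest $|\bar z_i|$. So just after that cut, $C_i=O(C_l)$ for every $l$. This also holds initially. From then until its next priced cut, pair $i$ is refreshed at most once more than pair $l$. Hence $C_i=O(C_l)$ at all times. The claim now follows from $\prod_iC_i=3\cdot2^{n-3}\varrho^{t_\co}$.
\end{proof}

\subsection{Proofs for Section \ref{s:rules}}

\begin{proof}[Proof of Lemma \ref{l:angle}]
Let $U$ be the rotation through $\beta$, and put $r:=\sqrt\varrho$. Initially $B_\pl=\sum_{j=1}^Nr^ja_ja_j^\top$. Raising $d_1$ from $r$ to $r^{N+1}$ turns $B_\pl$ into $rUB_\pl U^\top$, which multiplies the determinant by $\varrho$. The determinant is strictly increasing in $d_1$, so by Proposition \ref{p:cut}(b) this is exactly the effect of the first cut. By induction, every plane cut has $B_\pl^+=rUB_\pl U^\top$. In particular, $\vartheta$ is the same initially and after every cut.

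Let $H$ and $H^+$ be the inverses of $B_\pl$ before and after the cut on $a_j$. Then
\[
H^+=r^{-1}UHU^\top\qquad\text{and}\qquad H^+a_j=r^{-2}Ha_j .
\]
Put $h:=a_j^\top Ha_j$ and $X:=a_{j+1}^\top H^+a_j$. The two identities give
\[
a_j^\top H^+a_j=r^{-2}h,\qquad a_{j+1}^\top H^+a_{j+1}=r^{-1}h,\qquad
a_{j-1}^\top Ha_j=rX,\qquad a_{j+1}^\top Ha_j=r^2X .
\]
Since $a_{j-1}+a_{j+1}=2(\cos\beta)a_j$, we get $(r+r^2)X=2h\cos\beta$. Therefore
\[
\cos\vartheta=\frac{2\sqrt r}{1+r}\cos\beta=\frac{\cos\beta}{\cosh\beta'},
\qquad\text{where}\quad\beta':=\tfrac14\ln\varrho\le\frac{0.52}{p}.
\]
The map $B_\pl^{-1/2}$ preserves orientation, so $\vartheta\in(0,\pi)$, and thus $\vartheta\ge\beta>1.25/p$. In the other direction, $1/\cosh\beta'\ge\cos\beta'$, and $t\mapsto\cos\sqrt t$ is convex on $[0,\pi^2]$. Hence
\[
\cos\vartheta\ge\tfrac12\cos(\beta+\beta')+\tfrac12\cos(\beta-\beta')\ge\cos\sqrt{\beta^2+\beta'^2}\ge\cos(1.37/p).\qedhere
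\]
\end{proof}

\end{document}
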